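\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,enumerate}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Class-wise Guarantee for Recognizing Multi-class Inliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Outliers are often mixed with several classes of inliers that differ in size and in spread. Ding and Ye proposed to recognize such classes by peeling off one small ball per class. We ask whether every class can receive a ball comparable to \emph{its own} radius. Peeling in order of size or radius cannot ensure this. We give a polynomial-time algorithm that provides every class with half of its prescribed number of points within $32$ times its radius, for any number of classes with arbitrary sizes and radii. Providing more than two thirds is NP-hard for every constant radius factor. If the radii are polynomially related, a $1-\delta$ fraction can be provided in quasi-polynomial time, with a radius factor depending only on $\delta$. When the radii are unknown, we obtain constant-factor bi-criteria approximations for the sum of the radii and for other norms.
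\end{abstract}

\section{Introduction}

A collection of images gathered from the internet rarely shows a single concept. It typically contains a few frequent concepts, many rare ones, and some noise. In feature space the concepts form dense regions of very different sizes and spreads, and recognizing the outliers amounts to locating all these regions.

Ding and Ye~\cite{DY} model a single class of inliers by the \emph{minimum enclosing ball (MEB) with outliers}, and give a bi-criteria approximation for it. For several classes they suggest \emph{greedy peeling}: estimate the size of each class from a sample, compute a small ball with that many points, delete these points, and continue with the next class. The strategy performs well in their experiments, but it comes without an analysis.

What should a guarantee for this task say? A bound on the largest radius, as in $k$-center clustering, is too weak. It allows a compact class to be reported with a ball as wide as the most diffuse class, and such a ball may be full of outliers. We therefore ask the following question.
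\begin{quote}
Suppose the data contain disjoint classes with $n_i$ points and radius $r_i$, for $i=1,\dots,k$. Can we efficiently find disjoint sets such that, \emph{for every $i$}, the $i$-th set has about $n_i$ points and radius $O(r_i)$?
\end{quote}
The difficulty is that the classes compete across scales. A diffuse class can use up the only places that suit the compact classes, and many small classes can use up the only place that suits a large one.

\medskip
\noindent\textbf{Our main contributions.} The answer depends on the fraction of each class that we insist on. None of the factors below depends on the number of classes, the number of points, the dimension, or the range of the sizes and radii.
\begin{enumerate}[(1)]
\item One half of every class can be provided in polynomial time, with radius at most $32r_i$ (Theorem~\ref{thm-half}).
\item A $1-\delta$ fraction can be provided with radius $O(\delta^{-1}\log(2/\delta))\,r_i$ in time $n^{O(T)}$, where $T$ counts the distinct pairs $(n_i,r_i)$ after geometric rounding (Theorem~\ref{thm-boost}). For fixed $\delta$ and polynomially related radii, $T=O(\log^2 n)$.
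\item Providing a fraction above $2/3$ is NP-hard for every constant radius factor, even with only two class sizes (Theorem~\ref{thm-hard}). So for $\delta<1/3$ the exponent in (2) cannot be made independent of $T$ unless $\mathrm{P}=\mathrm{NP}$.
\item If only the sizes are known, results (1) and (2) yield bi-criteria approximations for norms of the vector of radii (Theorem~\ref{thm-norm}).
\end{enumerate}
We also show that peeling in order of size or radius has no bounded factor for any fraction. The algorithms use only the triangle inequality, so they work in every metric space.

\subsection{Other Related Work}

For $k$-center with outliers, core-sets give $(1+\epsilon)$-approximations when $k$ is a constant~\cite{BHI,Ding20}, and the greedy method of Charikar et al.~\cite{CKMN} gives a $3$-approximation for all $k$. Constant factors are also known with lower bounds on the cluster sizes, when these bounds are uniform~\cite{DHHL} or attached to the locations~\cite{AS}. Gao et al.~\cite{GSSV} use a greedy procedure to compete with the total volume of $k$ balls. Their output may have more than $k$ parts, and the parts have no prescribed sizes.

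Two lines of work prescribe a list of different clusters and let the algorithm place them. The closest to ours is the \emph{heterogeneous capacitated $k$-center} problem of Chakrabarty, Krishnaswamy and Kumar~\cite{CKK}. It has a list of capacities and one common radius. When centers may coincide, they obtain a radius factor $O(\log n/\epsilon)$ with capacities exceeded by a factor $1+\epsilon$, and a radius factor $\tilde O(1/\delta)$ with capacities exceeded by a factor $2+\delta$. The \emph{non-uniform $k$-center} problem~\cite{CGK} has a list of radii and no sizes. It is NP-hard to approximate within any constant, and algorithms for general lists use additional balls~\cite{CGK,BP}. Both are covering problems. Ours is a packing problem in which each class has its own size and its own radius, and we know of no earlier class-wise guarantee for it.

We borrow several ideas. Choosing centers in order of density is standard~\cite{CKMN}. Our rounding rests on the unsplittable flow theorem of Dinitz, Garg and Goemans~\cite{DGG}. The split into roundable and isolated regions in Section~\ref{sec-boost} has a single-radius ancestor in~\cite{CKK}. The counting of surviving intervals in Lemma~\ref{lem-island} is a device from Diophantine approximation~\cite{BV}, and the filtering step in Section~\ref{sec-ext} is due to Lin and Vitter~\cite{LV}.

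\subsection{Preliminaries}

Let $P$ be a multiset of $n\ge2$ points in $\mathbb{R}^d$, where coincident points count as different elements. We write $B(p,r)$ for the set of points of $P$ within distance $r$ of $p$, and $b(p,r)=|B(p,r)|$. The radius of the MEB of a set $C$ is denoted by $\rad(C)$.

\begin{definition}[Profile]
A profile is a list of pairs $(n_1,r_1),\dots,(n_k,r_k)$ with positive integers $n_i$ and $r_i\ge0$. It is feasible if there are disjoint sets $C_1,\dots,C_k\subseteq P$ with $|C_i|=n_i$ and $\rad(C_i)\le r_i$. The remaining points are the outliers.
\end{definition}

\begin{definition}[Class-wise Approximation]
An $(\alpha,\beta)$-approximation of a profile consists of disjoint sets $G_1,\dots,G_k\subseteq P$ with $|G_i|\ge\lfloor\beta n_i\rfloor$ and $\rad(G_i)\le\alpha r_i$ for every $i$.
\end{definition}

As in~\cite{DY}, this is an optimization guarantee. It does not say that $G_i$ overlaps a particular planted class, since the classes need not be unique. Our algorithms may assume that all radius bounds are positive. Indeed, a zero bound can be replaced by a number so small that every set with the promised output radius consists of coincident points.

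We use the following result.

\begin{theorem}[\cite{DGG}]\label{thm-dgg}
Consider a directed graph with one source and terminals with demands $s_i>0$, and a flow $g$ that delivers $s_i$ to each terminal $i$. In polynomial time one can choose one path from the source to each terminal, using only arcs of positive flow, with the following property. On every arc $e$, the demands routed through $e$, except for at most one of them, sum to at most $g(e)$.
\end{theorem}

The paper proceeds as follows. Section~\ref{sec-alg} presents the two algorithms and their analyses. Section~\ref{sec-hard} gives the hard instances, and Section~\ref{sec-ext} treats unknown radii.

\section{Our Algorithm and Analyses}\label{sec-alg}

\subsection{Algorithm for Multi-class Inliers}

We begin with the high-level idea. Every point of a true class has many neighbors at the scale of that class. So we first let each class collect \emph{any} points with enough neighbors, even if these points are far from each other. This is a flow problem, and it settles the competition among the classes.

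\begin{definition}[Scattered Assignment]\label{def-scatter}
Let $\eta>0$, and let each class $i$ have a demand $s_i>0$ and a radius $R_i>0$. A scattered assignment is a matrix $x_{ip}\ge0$ such that $\sum_p x_{ip}=s_i$ for every $i$, $\sum_i x_{ip}\le1$ for every $p$, and
\[
x_{ip}>0\quad\Longrightarrow\quad b(p,R_i)\ge s_i/\eta .
\]
\end{definition}

We then gather each class at one dense place. This overloads the chosen places. The main concern is that a point lies in dense places of many scales, so the overloads might add up. To prevent this, we enlarge the dense places slightly until they are nested, and round all scales together. Each place is then overloaded by at most one class, counting all the places inside it. Algorithm~\ref{alg1} gives the details.

\begin{algorithm}[ht]
\caption{Gathering a Scattered Assignment}\label{alg1}
\textbf{Input:} a scattered assignment $x$ with parameters $\eta$ and $(s_i,R_i)$.\\
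\textbf{Output:} a matrix $y_{ip}\ge0$.
\begin{enumerate}
\item Round each $R_i$ up to a power of $4$, denoted by $\bar R_i$. Call these values the \emph{scales}. For each scale $R$, in increasing order:
\begin{enumerate}[(a)]
\item Scan $P$ by non-increasing $b(p,R)$. Make $p$ a \emph{hub} if it is farther than $4R$ from all earlier hubs of this scale. Let $\pi_R(p)$ be the first hub within distance $4R$ of $p$.
\item For each hub $c$ create a node $v=(c,R)$. Its children are the nodes $u$ of smaller scale that have no parent yet and whose core $K_u$ meets $B(c,R)$. Its \emph{core} $K_v$ is the union of $B(c,R)$ and the cores of its children.
\end{enumerate}
\item For all $i$ and $p$, deposit $x_{ip}$ units of the point $p$ at the node $(\pi_{\bar R_i}(p),\bar R_i)$.
\item Build a network with arcs from a source to the roots, from parents to children, and from nodes to one terminal per class. Send every deposit made for class $i$ from the source through its node to terminal $i$. Apply Theorem~\ref{thm-dgg}, and let $v(i)$ be the last node before the terminal on the path of class $i$.
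\item For each point $p$ lying in some core, deposit $\eta$ further units of $p$ at the lowest node whose core contains $p$.
\item Visit the nodes from the leaves upward. At $v(i)$, class $i$ takes any $s_i$ units that remain in the subtree of $v(i)$. Let $y_{ip}$ be the amount of $p$ that it takes.
\end{enumerate}
\end{algorithm}

\subsection{Parameter Settings and Quality Guarantee}

\begin{theorem}\label{thm-half}
A $(32,1/2)$-approximation of any feasible profile can be computed in deterministic polynomial time.
\end{theorem}

The proof uses three lemmas. The first describes the structure built in Step~1.

\begin{lemma}\label{lem-core}
The nodes form a forest, and $K_v\subseteq B(c,2R)$ for each node $v=(c,R)$. Two nodes have disjoint cores unless one is an ancestor of the other.
\end{lemma}
\begin{proof}
We use induction on the scale, and also maintain that the nodes without a parent have pairwise disjoint cores.

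A core of scale $R'\le R/4$ has diameter at most $4R'\le R$. If it meets $B(c,R)$, it therefore lies in $B(c,2R)$. This proves $K_v\subseteq B(c,2R)$. Hubs of scale $R$ are more than $4R$ apart, so their cores are disjoint and no node receives two parents.

An older node that stays without a parent has a core that avoids all the balls $B(c,R)$. By induction it also avoids the cores of the adopted nodes. Hence it avoids all the new cores, and the invariant is preserved. The last claim follows because siblings have disjoint cores, as do roots, and each core lies in the core of its parent. \qed
\end{proof}

The next lemma is the key step. Its error term is $\eta$, however many scales there are.

\begin{lemma}\label{lem-gather}
Algorithm~\ref{alg1} is well defined, and its output satisfies
\[
\sum_p y_{ip}=s_i\ \text{ for every } i,\qquad
\sum_i y_{ip}\le\sum_i x_{ip}+\eta\ \text{ for every } p.
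\]
Moreover, the points with $y_{ip}>0$ lie in a ball of radius $16R_i$.
\end{lemma}
\begin{proof}
The path of class $i$ uses only arcs of positive flow. So $v(i)=(c,\bar R_i)$, where $c=\pi_{\bar R_i}(p)$ for some $p$ with $x_{ip}>0$. The hub $c$ was scanned no later than $p$, which gives
\begin{equation}\label{eq-big}
|K_{v(i)}|\ \ge\ b(c,\bar R_i)\ \ge\ b(p,\bar R_i)\ \ge\ s_i/\eta .
\end{equation}

For a node $v$, let $X_v$ be the total amount deposited in its subtree in Step~2. This is the flow on the arc entering $v$. The classes routed through that arc are those with $v(i)$ in the subtree of $v$. By~\eqref{eq-big}, each of them has $s_i\le\eta|K_v|$. Theorem~\ref{thm-dgg} thus yields
\begin{equation}\label{eq-load}
\sum_{i:\ v(i)\text{ in the subtree of }v} s_i\ \le\ X_v+\eta|K_v| .
\end{equation}

By Lemma~\ref{lem-core}, the nodes whose cores contain a given point form a chain. So Step~4 adds exactly $\eta|K_v|$ units to the subtree of $v$, and the right side of~\eqref{eq-load} is the total amount deposited there. When Step~5 visits $v$, only classes assigned to this subtree have taken anything from it. Hence every class finds its $s_i$ units. Each point $p$ was deposited in a total amount of at most $\sum_i x_{ip}+\eta$.

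It remains to bound the distances. Let $v(i)=(c,R)$, and consider a point deposited in its subtree.
\begin{itemize}
\item If it was deposited at $v(i)$ in Step~2, it is within $4R$ of $c$.
\item If it was deposited in Step~2 at a proper descendant $(c',R')$, it is within $4R'\le R$ of $c'$. Since $c'\in K_{v(i)}$, it is within $3R$ of $c$.
\item If it was deposited in Step~4, it belongs to $K_{v(i)}$ and is within $2R$ of $c$.
\end{itemize}
Finally, $4R=4\bar R_i\le16R_i$. \qed
\end{proof}

\begin{lemma}\label{lem-int}
Suppose $y_{ip}\ge0$, $\sum_p y_{ip}=s_i$ for all $i$, and $\sum_i y_{ip}\le\lambda$ for all $p$. Then disjoint sets $G_i\subseteq\{p:y_{ip}>0\}$ with $|G_i|=\lfloor s_i/\lambda\rfloor$ can be found in polynomial time.
\end{lemma}
\begin{proof}
The matrix $y/\lambda$ is a fractional bipartite assignment in which each point has capacity $1$ and class $i$ receives at least $\lfloor s_i/\lambda\rfloor$. The claim follows from the integrality of maximum flows. \qed
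\end{proof}

We can now prove Theorem~\ref{thm-half}. Set $\eta=1$, $s_i=n_i$ and $R_i=2r_i$. Every point $p$ of a true class $C_i$ has $C_i\subseteq B(p,2r_i)$. So the indicator matrix of the true classes is a scattered assignment, and a maximum flow computation finds some scattered assignment. Lemma~\ref{lem-gather} turns it into a matrix $y$ that uses each point at most twice and confines class $i$ to a ball of radius $32r_i$. Lemma~\ref{lem-int} with $\lambda=2$ completes the proof.

\subsection{Complexity Analyses}

\textbf{Time Complexity}. All pairwise distances are computed in $O(n^2d)$ time, and the coordinates are not used again. There are at most $k\le n$ scales, and Step~1 takes $O(n^2)$ time for each. The network has $O(nk)$ nodes and arcs. The remaining work consists of one call to Theorem~\ref{thm-dgg} and two maximum flow computations. The total is $O(n^2d)$ plus a polynomial in $n$, and the number of steps does not depend on the ratio between the radii.

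\noindent\textbf{Space Complexity}. Apart from the input, we store the distances, the forest, the network and the matrices $x$ and $y$. They take $O(n^2)$ space, since a core is determined by recording the lowest node of each point.

\subsection{Boosting}\label{sec-boost}

We now raise the fraction from $1/2$ to $1-\delta$, for any $0<\delta<1$. Put $\eta=\delta/2$. Let $s_i$ be the ceiling of the largest power of $1+\eta$ that is at most $n_i$, so that $n_i/(1+\eta)\le s_i\le n_i$. Let $\rho_i$ be $2r_i$ rounded up to a power of two. We call $(s_i,\rho_i)$ the \emph{type} of class $i$, and let $T$ be the number of distinct types. If the positive radii are within a factor $\Delta$ of each other, then $T=O(\delta^{-1}\log n\log(2\Delta))$.

\begin{theorem}\label{thm-boost}
An $\big(O(\delta^{-1}\log(2/\delta)),\,1-\delta\big)$-approximation of any feasible profile can be computed deterministically in time $n^{O(T)}$ times a polynomial in the input size.
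\end{theorem}

Lemma~\ref{lem-gather} already handles the classes that have $s_i/\eta$ points nearby. We show that all the other classes live in small nested regions, where they can be placed by dynamic programming.

Let $h\ge2$ be the smallest integer with $2^h\ge 11h/\eta$, and let $A=2^{h+2}$. Then $A=O(\delta^{-1}\log(2/\delta))$. For $p\in P$ and $\rho\in\{\rho_1,\dots,\rho_k\}$, call the ball $B(p,\rho)$ \emph{isolated} if
\[
b(p,A\rho)<b(p,\rho)/\eta .
\]
Consider the intersection graph of the isolated balls of radius at most $\rho$, viewed as subsets of $P$. The union of the balls in a connected component is called a \emph{$\rho$-island}. The $\rho$-islands are disjoint, and each of them lies in a $\rho'$-island for every larger $\rho'$.

A priori, balls of many different radii could link up into a very long island. The next lemma rules this out.

\begin{lemma}\label{lem-island}
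Every $\rho$-island has diameter less than $A\rho$.
\end{lemma}
\begin{proof}
Suppose two points of an island are at distance at least $2^{h+1}\rho$. Join them by a shortest sequence $B_1,\dots,B_m$ of isolated balls of radius at most $\rho$, in which consecutive balls intersect. By minimality, every point of $P$ lies in at most two of these balls.

Lay closed intervals $I_1,\dots,I_m$ end to end on the line, starting at $0$, where the length of $I_j$ is twice the radius of $B_j$. By the triangle inequality, the distance between a point of $B_i$ and a point of $B_j$ is at most the length of the convex hull of $I_i\cup I_j$. In particular, the intervals cover $J=[0,2^{h+1}\rho]$. We will find a part of $J$ that they miss.

We first claim that \emph{a window of length $2^h\ell$ meets fewer than $2/\eta$ of the intervals of length $\ell$}. Suppose it meets $m'\ge1$ of them, and let $B(c,\ell/2)$ be the corresponding ball with the fewest points. The convex hull of these intervals has length at most $(2^h+2)\ell\le A\ell/2$. So all $m'$ balls lie in $B(c,A\ell/2)$, and
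\[
m'\,b(c,\ell/2)\ \le\ 2\,b(c,A\ell/2)\ <\ 2\,b(c,\ell/2)/\eta .
\]
This proves the claim.

Now halve $J$ repeatedly. The cells of generation $j$ have length $\ell_j=2^{h+1-j}\rho$, and every interval has length $\ell_j$ for some $j\ge h$. The cell $J$ \emph{survives}. A cell of generation $j\ge1$ survives if its parent survives and its interior meets no interval of length $\ell_j$. Let $N_j$ be the number of surviving cells of generation $j$.

For $j<h$ we have $N_j=2^j$. Let $j\ge h$. A cell that is lost in generation $j$ has a surviving ancestor in generation $j-h$, of length $2^h\ell_j$. That ancestor meets fewer than $2/\eta$ intervals of length $\ell_j$, and each of them removes at most two cells. Therefore
\begin{equation}\label{eq-rec}
N_j\ \ge\ 2N_{j-1}-\frac4\eta N_{j-h}.
\end{equation}

We show by induction that $N_j\ge2(1-1/h)N_{j-1}$. This is clear for $j<h$. For $j\ge h$, the induction hypothesis and the bound $(1-1/h)^{h-1}\ge1/e$ give $N_{j-1}\ge 2^{h-1}N_{j-h}/e$. Hence
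\[
\frac4\eta N_{j-h}\ \le\ \frac{8e}{\eta2^h}N_{j-1}\ \le\ \frac{8e}{11h}N_{j-1}\ \le\ \frac2hN_{j-1},
\]
and~\eqref{eq-rec} completes the induction.

So $N_j>0$ for all $j$. Take a surviving cell that is no longer than the shortest interval. Its interior meets no interval at all, which is a contradiction. \qed
\end{proof}

Call a point $q$ \emph{free for the type $(s,\rho)$} if $b(q,2A\rho)\ge s/\eta$. A \emph{draft} is a family of disjoint sets $D_i\subseteq P$ with $|D_i|=s_i$, such that each $D_i$ either
\begin{enumerate}[(i)]
\item lies in a single $\rho_i$-island, or
\item consists of points that are free for the type $(s_i,\rho_i)$.
\end{enumerate}

\begin{lemma}\label{lem-draft}
If the profile with sizes $s_i$ and radii $r_i$ is feasible, then a draft exists. Whenever a draft exists, one can be found within the time bound of Theorem~\ref{thm-boost}.
\end{lemma}
\begin{proof}
Let $D_1,\dots,D_k$ witness feasibility, and pick $p\in D_i$. Then $D_i\subseteq B(p,\rho_i)$. If this ball is isolated, (i) holds. Otherwise $b(p,A\rho_i)\ge s_i/\eta$. In that case every $q\in D_i$ is free, because $B(q,2A\rho_i)\supseteq B(p,A\rho_i)$.

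For the algorithm, arrange the islands in a tree by inclusion. The root is $P$ and the leaves are the points. A set that is an island for several values of $\rho$ gets one node for each value. The tree has $O(nk)$ nodes.

A partial solution at a node $I$ makes two kinds of choices, using disjoint sets of points. It labels some points of $I$ with types for which they are free. It also places whole classes of type $(s,\rho)$ in $\rho$-islands of the subtree of $I$. Let $V(I)\subseteq\{0,\dots,n\}^T$ be the set of vectors $w$ that arise from partial solutions, where $w_t$ is the number of points used for type $t$. We compute these sets from the leaves upward.
\begin{itemize}
\item At a leaf, $V(I)$ contains the zero vector and the unit vectors of the types for which the point is free.
\item At an inner node, we first form the Minkowski sum of the sets of the children.
\item If the node is a $\rho$-island $I$, we then add any non-negative multiple of $s$ to the coordinate of each type $(s,\rho)$, and keep the vectors whose entries sum to at most $|I|$.
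\end{itemize}
The last step is exact because a class placed in $I$ may take any unused points of $I$.

A draft exists if and only if $V(P)$ contains the vector that lists the total demand of each type. For the ``if'' direction, note that the total demand of a type $(s,\rho)$ and the number of points in its whole classes are both multiples of $s$. So its labeled points can be split into the right number of sets of size $s$. Each Minkowski sum of two sets takes $n^{O(T)}$ time. \qed
\end{proof}

To prove Theorem~\ref{thm-boost}, compute a draft. The sets of kind (ii) form a scattered assignment with $R_i=2A\rho_i$, and we apply Lemma~\ref{lem-gather} to it. The sets of kind (i) are kept as they are. Altogether, each point is now used in an amount of at most $1+\eta$. By Lemmas~\ref{lem-gather} and~\ref{lem-island}, class $i$ is confined to a ball of radius $32A\rho_i\le128Ar_i$. Lemma~\ref{lem-int} then gives disjoint sets of sizes
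\[
\left\lfloor \frac{s_i}{1+\eta}\right\rfloor\ \ge\ \left\lfloor \frac{n_i}{(1+\eta)^2}\right\rfloor\ \ge\ \lfloor(1-\delta)n_i\rfloor .
\]
This completes the proof.

\section{Hard Instances}\label{sec-hard}

\subsection{Instances for Greedy Peeling}

Fix $\beta\in(0,1]$. We give peeling an exact subroutine: each class in turn removes $\lfloor\beta n_i\rfloor$ remaining points with the smallest possible radius. Choose $s$ with $u=\lfloor\beta s\rfloor\ge2$. A \emph{pile} is a set of $s$ coincident points. Each of the following instances has one large class of size $m$ and several small classes of size $s$. The large class also has the larger radius.

\textbf{Small classes first.} Let $m$ be a multiple of $s$ with $\lfloor\beta m\rfloor>s$. The large class consists of $m/s$ piles at mutual distance $2$. There are $m$ small classes, each consisting of $s$ points at mutual distance $1$. Different classes are at least $L$ apart. The small classes prefer the piles, and they reduce each pile to fewer than $u$ points. Fewer than $(m/s)u\le\lfloor\beta m\rfloor$ points of the large class remain. So its set must meet two different classes, and it has radius at least $L/2$, where $L$ is arbitrary.

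\textbf{Large class first.} Choose $m>s$ such that $\lfloor\beta m\rfloor$ is a positive multiple of $s$. The large class consists of $m$ points at mutual distance $2$. The small classes are $\lfloor\beta m\rfloor/s$ piles at mutual distance $1$, placed at distance at least $2$ from the large class. The union of the piles has radius less than $1$, and every other set of that size has radius at least $1$. So the large class removes all the piles. The small classes, whose true radius is $0$, then receive sets of positive radius.

Thus peeling by size or by radius, in either direction, has no bounded factor for any $\beta$.

\subsection{Instances for All Algorithms}

\begin{theorem}\label{thm-hard}
For all constants $\alpha\ge1$ and $\beta\in(2/3,1]$, it is NP-hard to compute an $(\alpha,\beta)$-approximation of a feasible profile in Euclidean space, even if the profile has only two distinct sizes.
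\end{theorem}
\begin{proof}
We reduce from numerical three-dimensional matching, which is strongly NP-complete~\cite{GJ}. The input consists of three lists $L_1,L_2,L_3$ of $q$ positive integers each, with total sum $q\Sigma$. The question is whether the entries can be partitioned into $q$ triples, each having one entry from every list and sum $\Sigma$. We may assume that all entries are smaller than a polynomially bounded integer $W$.

Let $\mathcal V$ be the set of all triples of positions whose entries sum to $\Sigma$, and denote the entries of $v\in\mathcal V$ by $v_1,v_2,v_3$. We may assume that every position occurs in some triple. Let $L_3'$ be the multiset $\{v_3:v\in\mathcal V\}$ with the multiset $L_3$ removed. It has $|\mathcal V|-q$ elements.

\emph{The points.} Since $\beta>2/3$, there is a constant $s\ge3$ such that $u=\lfloor\beta s\rfloor$ and $u'=\lfloor2\beta s\rfloor$ satisfy $u+u'>2s$. As $u'\le2u+1$ and $u\le s$, we also have $2u>s$, $u\ge2$ and $u'>s$.

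Each $v\in\mathcal V$ becomes a \emph{group} made of two \emph{slots} with $s$ points each. The two slots and the group have the \emph{levels}
\[
\lambda(v,1)=v_1,\qquad \lambda(v,2)=W+v_2,\qquad \lambda(v)=3W-v_3 .
\]
Fix an integer $\Lambda>4\alpha$. The $j$-th point of slot $\sigma$ in group $v$ is
\[
\Lambda^{3W}e_v+\Lambda^{\lambda(v)}e_{v,\sigma}+\Lambda^{\lambda(v,\sigma)}e_{v,\sigma,j},
\]
where all the vectors $e$ are distinct standard basis vectors. The coordinates have polynomially many bits.

\emph{The profile.} A class of level $\lambda$ has the radius bound $2\Lambda^\lambda$. We create
\begin{itemize}
\item a small class of size $s$ and level $a$ for each $a\in L_1$;
\item a small class of size $s$ and level $W+a$ for each $a\in L_2$;
\item a large class of size $2s$ and level $3W-a$ for each $a\in L_3'$.
\end{itemize}
A slot or group of level $\lambda$ has radius at most $2\Lambda^\lambda$. If a matching exists, the slots of its $q$ groups host the small classes and the other groups host the large classes. So the profile is feasible.

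\emph{From an approximation to a matching.} Say that two points \emph{separate} at the level of their slot if they share a slot, at the level of their group if they share only a group, and at level $3W$ otherwise. Points that separate at level $\lambda'$ are at distance at least $\Lambda^{\lambda'}$. Since $\Lambda>4\alpha$, the set given to a class of level $\lambda$ contains no two points that separate at a level above $\lambda$.

It follows that each large class lies in one group. It meets both slots because $u'>s$, so the level of the group is at most the level of the class. No other class fits in that group, because $u+u'>2s$. Let $F$ be the set of the $q$ groups without a large class.

Each small class lies in a single slot of a group in $F$. Since $u\ge2$, the level of the slot is at most the level of the class. Since $2u>s$, a slot hosts at most one class. The classes from $L_1$ have levels below $W$, so they occupy all $q$ first slots. The classes from $L_2$ then occupy all $q$ second slots.

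Summing the inequalities between levels gives
\[
\sum_{v\in F}v_1\le\sum_{a\in L_1}a,\qquad
\sum_{v\in F}v_2\le\sum_{a\in L_2}a,\qquad
\sum_{v\notin F}v_3\ge\sum_{a\in L_3'}a .
\]
The last inequality is equivalent to $\sum_{v\in F}v_3\le\sum_{a\in L_3}a$. Adding the three inequalities over $F$ gives $q\Sigma$ on both sides, so every individual inequality between levels is an equality. Hence the entries of the triples in $F$ form exactly the multisets $L_1$, $L_2$ and $L_3$, and they give a matching. \qed
\end{proof}

\section{Extension for Unknown Radii}\label{sec-ext}

In the setting of~\cite{DY}, the sizes $n_i$ are estimated in advance, but the radii are not. We then measure the radii by a monotone norm $f$ on $\mathbb{R}^k$, such as their sum. Assume $\sum_i n_i\le n$. Let $\OPT$ be the minimum of $f(\rad(C_1),\dots,\rad(C_k))$ over all disjoint sets $C_i\subseteq P$ with $|C_i|=n_i$. We assume that $f$ can be evaluated in polynomial time, and minimized over a given polytope within a factor $2$ in polynomial time. This holds for the weighted $\ell_p$ norms, for example.

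\begin{theorem}\label{thm-norm}
Let $0<\epsilon,\delta<1$.
\begin{enumerate}[(a)]
\item In polynomial time one can find disjoint sets of sizes at least $\lfloor(1-\epsilon)n_i/2\rfloor$ whose vector of radii has norm at most $(64/\epsilon)\,\OPT$.
\item If $f$ is symmetric, one can find disjoint sets of sizes at least $\lfloor(1-\delta)n_i\rfloor$ whose vector of radii has norm $O(\delta^{-1}\log(2/\delta))\,\OPT$. The time is $n^{O(\delta^{-1}\log n\log(2k))}$ times a polynomial in the input size.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $C_1,\dots,C_k$ be optimal classes.

(a) Let $\tau_i(p)$ be the smallest $R$ with $b(p,R)\ge n_i$. Consider the matrices $x\ge0$ with $\sum_p x_{ip}=n_i$ and $\sum_i x_{ip}\le1$, and put $\bar\tau_i=\frac1{n_i}\sum_p x_{ip}\tau_i(p)$. Every $p\in C_i$ has $\tau_i(p)\le2\,\rad(C_i)$. So we can compute such a matrix with $f(\bar\tau)\le4\,\OPT$.

By Markov's inequality, at least $(1-\epsilon)n_i$ of the weight in row $i$ lies on points with $\tau_i(p)\le\bar\tau_i/\epsilon$. Keep exactly this much of that weight. The result is a scattered assignment with $\eta=1$, $s_i=(1-\epsilon)n_i$ and $R_i=\bar\tau_i/\epsilon$. Lemmas~\ref{lem-gather} and~\ref{lem-int} give the required sets, with radii at most $16\bar\tau_i/\epsilon$.

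(b) Guess the largest diameter $D$ of an optimal class among the $O(n^2)$ possible values. Let $r_i$ be the smallest number of the form $D2^{-j}$, with $0\le j\le\lceil\log_2k\rceil$, that is at least $\rad(C_i)$. Then $r_i\le2\,\rad(C_i)+D/k$. By symmetry and the triangle inequality,
\[
f(D/k,\dots,D/k)\le f(D,0,\dots,0)\le2\,\OPT .
\]
Hence $f(r)\le4\,\OPT$.

There are $T=O(\delta^{-1}\log n\log(2k))$ possible types. Exchanging the radii of two classes with the same rounded size changes neither $f(r)$ nor the feasibility required in Lemma~\ref{lem-draft}. So it suffices to enumerate the at most $(k+1)^T$ vectors that count the classes of each type. We run the algorithm of Theorem~\ref{thm-boost} for each of them. Among the runs that find a draft, we return the one with the smallest $f(r)$. \qed
\end{proof}

\section{Conclusion}

We have shown that multi-class inliers admit a guarantee for each class separately, with a radius factor independent of the number of classes and of their scales. Half of every class can be provided in polynomial time, more than two thirds is NP-hard in general, and almost all of it can be provided in quasi-polynomial time when the radii are polynomially related.

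Three questions remain. First, we have not determined the best fraction achievable in polynomial time. Our bounds $1/2$ and $2/3$ parallel the bounds $2$ and $3/2$ for scheduling on unrelated machines~\cite{LST}. Second, we do not know whether the radius factor in Theorem~\ref{thm-boost} must depend on $\delta$. Third, our algorithms examine all pairwise distances, whereas the single-class algorithm of~\cite{DY} runs in linear time. A near-linear version of Theorem~\ref{thm-half} would make it a practical replacement for peeling.

\end{document}
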